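# Square-Root Equilibrium Regret for Many-Player Contextual Games with an Offline Regression Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for learning correlated equilibria in stochastic contextual games with bandit feedback and general offline function approximation. With $n$ players, $A$ actions each and a realizable payoff class $\mathcal F$, the policy it plays in *every* round $t$ is an $\widetilde O(n^{2.5}A^{3.5}\sqrt{\log|\mathcal F|/t})$-approximate correlated equilibrium. Its equilibrium regret over $T$ rounds is therefore optimal in $T$ and $\log|\mathcal F|$, up to logarithmic factors, and does not scale with the $A^n$ joint actions. The algorithm is efficient given an offline least-squares oracle, which it calls $\mathrm{poly}(n,A,\log T)$ times. To our knowledge the rate is new even without contexts, where the best previous bound polynomial in $n$ grows as $T^{2/3}$.

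## 1 Introduction

Navigation services, marketplaces and schedulers recommend actions to many users whose payoffs depend on one another. Users have reason to follow the recommendations when these form a *correlated equilibrium* (CE; Aumann, 1974). Payoffs usually depend on side information, such as weather or demand, and must be learned from the outcomes of earlier recommendations. *Contextual games* (Sessa et al., 2020) model this situation.

In each round a mediator sees a random context, recommends a joint action, and observes a noisy reward for each player. We charge the mediator the amount that the players could have gained by deviating in that round. The sum of these charges is the *equilibrium regret*.

With one player this is the stochastic contextual bandit problem. There, an offline regression oracle for a realizable class $\mathcal F$ suffices for regret $\widetilde O(\sqrt{AT\log|\mathcal F|})$ (Simchi-Levi and Xu, 2022; Xu and Zeevi, 2020).

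With many players, known methods lose in one of two ways. Optimistic methods have $\sqrt T$ equilibrium regret, but in general games they pay for all $A^n$ joint actions. This is the *curse of multiagents*. No-regret dynamics avoid the curse, but only their time average is an equilibrium. Running them for a while and then committing to the average gives equilibrium regret of order $T^{2/3}$. These dynamics also fit poorly with offline regression, because each player's environment drifts as the others learn.

We ask whether $\sqrt T$ equilibrium regret is compatible with polynomial dependence on the number of players, and whether an offline oracle suffices to attain it.

**Summary of our main contributions.** We answer both questions affirmatively with the algorithm `CCP` (Counterfactual Cutting Planes).

- Its equilibrium regret is $\widetilde O(n^{2.5}A^{3.5}\sqrt{T\log|\mathcal F|})$ with high probability. This follows from a $t^{-1/2}$ guarantee for each individual round.
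- It needs only realizability and an offline least-squares oracle. It does not need to know $T$.
- Without contexts it needs no function class, and has regret $\widetilde O(n^{2.5}A^{4}\sqrt T)$ in every $n$-player game.

The technical difficulty is that informative strategy profiles can be far from equilibrium. We play such a profile together with earlier profiles that offset its incentives to deviate. Linear programming duality then gives a dichotomy: either the profile can safely be played twice as often, or it is already known well enough to make progress in a cutting-plane method. This holds for arbitrary payoff estimates, so we can run the method separately at every context.

### 1.1 Related Literature Review

**Offline oracles.** Reductions to offline regression cover finite action sets (Simchi-Levi and Xu, 2022), structured action sets (Qin and Zhang, 2026) and partial monitoring (Balagopalan et al., 2026). They concern a single decision maker. We use two techniques from this literature. Replaying stored regressors at a fresh context is due to Xu and Zeevi (2020). Lemma 4.1 adapts the AM–GM argument of Levy and Mansour (2026), which splits the error under a stochastic policy into a computable bonus and a squared error.

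**Learning in games.** Sessa et al. (2020) study contextual games with kernel payoffs. Their bounds depend on the kernel's information gain, and their equilibrium guarantee concerns average play. In Markov games, $\sqrt T$ equilibrium regret is known with dependence on the number of joint actions (Liu et al., 2021), or on a decoupling coefficient that can be as large (Xiong et al., 2024).

The curse has been avoided for average play or for a final output policy in normal-form games (Blum and Mansour, 2007; Goldberg and Roth, 2016), in tabular Markov games (Jin et al., 2021), and with per-player function approximation (Cui et al., 2023; Wang et al., 2023; Dai et al., 2024). Those results do not control the equilibrium gap of the policies that collect the data. Unlike ours, several of them allow state transitions and decentralized learning.

**Cutting planes and incentives.** We use the stationary-distribution argument of Hart and Schmeidler (1989). Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015) turned it into a cutting-plane algorithm for *known* games. Our geometric potential is that of the inscribed ellipsoid method (Tarasov et al., 1988). Refining a noisy query only until it yields a cut appears in convex bandits (Agarwal et al., 2013). Hiding exploration among good recommendations, and increasing its probability geometrically, appear in Bayesian incentivized exploration (Mansour et al., 2016; Sellke and Slivkins, 2021).

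## 2 Preliminaries and Notations

A *stochastic contextual game* has $n\ge1$ players, each with action set $[A]$, where $A\ge2$. It is specified by an unknown distribution $\mathcal D$ on a context space $\mathcal C$ and unknown payoffs $u_i:\mathcal C\times[A]^n\to[0,1]$. A *policy* is a map $\pi:\mathcal C\to\Delta([A]^n)$. In round $t$:

1. The mediator chooses $\pi_t$ based on the history.
2. An independent context $c_t\sim\mathcal D$ is revealed, and $a_t\sim\pi_t(c_t)$ is played.
3. The mediator observes $r_t\in[0,1]^n$. Its law depends only on $(c_t,a_t)$, and $r_{t,i}$ has mean $u_i(c_t,a_t)$.

A *deviation* of player $i$ is a row-stochastic $A\times A$ matrix $y_i$: when told to play $b$, she plays $b'$ with probability $y_i(b,b')$. Let $\mathcal Y=\prod_i\mathcal Y_i$ be the set of allowed deviation profiles, and let $d$ be its dimension. We treat two cases together.

- For CE, $\mathcal Y_i$ contains all stochastic matrices, and $d=nA(A-1)$.
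- For coarse correlated equilibria (CCE), $\mathcal Y_i$ is the convex hull of the identity and the $A$ constant deviations, and $d=nA$.

In both cases $\mathcal Y$ is a product of simplices, $d\ge\max\{2,n\}$, and all matrix entries are positive in the relative interior of $\mathcal Y$.

**Learning objective.** The total gain from deviating by $y$ against $\mu\in\Delta([A]^n)$ at context $c$ is

$$G_c(\mu,y)=\sum_{i=1}^n\mathbb E_{a\sim\mu}\Big[\sum_b y_i(a_i,b)\,u_i(c,b,a_{-i})-u_i(c,a)\Big].$$

It is linear in $\mu$ and affine in $y$. Define

$$\mathrm{gap}(c,\mu)=\max_{y\in\mathcal Y}G_c(\mu,y)\in[0,n],\qquad \mathrm{Gap}(\pi)=\mathbb E_{c\sim\mathcal D}\,\mathrm{gap}(c,\pi(c)).$$

The gap is the sum of the players' nonnegative incentives to deviate. The equilibrium regret is

$$\mathcal R_T=\sum_{t=1}^T\mathrm{gap}(c_t,\pi_t(c_t)).$$

Since the deviation may change with the round and the context, $\mathcal R_T$ also bounds every player's swap (for CCE, external) pseudo-regret.

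**Additional notations.** We identify a tuple $x=(x_1,\dots,x_n)$ of row vectors in $\Delta([A])$ with its product distribution. With the *marginal payoffs* $q_i(c,b)=\mathbb E_{a_{-i}\sim x_{-i}}u_i(c,b,a_{-i})$, we have

$$G_c(x,y)=\sum_i\langle x_iy_i-x_i,\;q_i(c,\cdot)\rangle. \tag{1}$$

For a $d$-dimensional polytope $Y\subseteq\mathcal Y$, let $\Phi(Y)$ be the largest $d$-dimensional volume of an ellipsoid contained in $Y$. A *center* of $Y$ is the center of any ellipsoid in $Y$ with volume at least $e^{-1/144}\Phi(Y)$. Finding one is a convex problem solvable in polynomial time (Khachiyan and Todd, 1993). All non-unique choices below are made by fixed measurable rules.

### 2.1 Offline Function Approximation

**Assumption 2.1 (Realizability).** A known finite class $\mathcal F$ of functions $\mathcal C\times[A]^n\to[0,1]$ contains $u_1,\dots,u_n$.

**Assumption 2.2 (Offline oracle).** Given triples $(c,a,r)$, the oracle returns a minimizer over $\mathcal F$ of $\sum(f(c,a)-r)^2$.

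We use these assumptions only to estimate marginal payoffs. A *design* assigns to each context a probability $p(c)$ and a product distribution $x(c)$. In a round of the design we draw $c\sim\mathcal D$ and *mark* the round with probability $p(c)$. In a marked round we play $a\sim x(c)$ and record $(c,a,r)$. If $q_i$ are the marginal payoffs under $x(c)$, the error of estimates $\hat q_i$ at $c$ is

$$e(c)=p(c)\sum_{i,b}x_i(c,b)\big(\hat q_i(c,b)-q_i(c,b)\big)^2. \tag{2}$$

**Definition 2.3.** Let $\mathcal E:(0,1)\to[1,\infty)$ be nonincreasing. An estimator has *rate* $\mathcal E$ if, from $L$ rounds of any design, it outputs $[0,1]$-valued estimates that satisfy $\mathbb E_c\,e(c)\le\mathcal E(\delta)/L$ with probability at least $1-\delta$.

**Lemma 2.4 (Oracle convergence).**

(i) Under Assumptions 2.1 and 2.2, fit $\hat f_i$ to player $i$'s recorded rewards and set $\hat q_i(c,b)=\mathbb E_{a_{-i}\sim x_{-i}(c)}\hat f_i(c,b,a_{-i})$. This estimator has rate $\mathcal E(\delta)=3n\ln(n|\mathcal F|/\delta)+n$.

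(ii) With a single context and arbitrary payoffs, empirical means have rate $\mathcal E(\delta)=8nA\ln(3nA/\delta)$.

The proof is in Appendix B.2, which also shows that the expectation in (i) may be computed by sampling.

## 3 Algorithm and Main Result

Fix a context and a deviation profile $\bar y$, and let each $x_i$ be a stationary distribution of $\bar y_i$. By (1), $G_c(x,\bar y)=0$ whatever the payoffs are. Thus the *query* $x$ gives a hyperplane through $\bar y$, on one side of which deviating against $x$ is unprofitable. Once such cuts exclude all deviations, a mixture of the queries is an equilibrium.

Measuring a query to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ plays, and each play may add a constant to the regret. We therefore begin by playing a query with a small probability $p$. From the resulting estimates we form the affine function

$$v(y)=\sum_i\langle x_iy_i-x_i,\;\hat q_i(c,\cdot)\rangle+\frac{\beta}{p}\sum_{i,b}\frac{(x_iy_i)(b)}{x_i(b)}. \tag{3}$$

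The second term is a bonus for deviations toward rarely sampled actions. We double $p$ whenever earlier queries can offset $v$. When they cannot, we use $v$ as a cut.

The algorithm runs in epochs $m=1,2,\dots$. Epoch $m$ has $K_m$ stages of $L_m$ rounds each, where

$$\varepsilon_m=n2^{-m},\qquad \beta_m=\frac{\varepsilon_m}{54\,nAd},\qquad K_m=28d(m+1)^2,$$

$$\delta_m=\frac{\delta}{2m(m+1)K_m},\qquad L_m=\Big\lceil\frac{K_m\,\mathcal E(\delta_m)}{4\beta_m\varepsilon_m}\Big\rceil .$$

Each stage produces one estimate $\hat q^{m,k}$. Since a context may never recur, we reconstruct its state from these estimates when it arrives. The state consists of a list of cuts $(x^j,v^j)_{j\ge1}$, a query $x$, a probability $p$, and weights $\lambda_j\ge0$.

> **Procedure** `Replay`$(c,m,k)$
>
> Start with an empty list and call `NewQuery`. For $s=1,\dots,k$, unless the state is *finished*:
>
> 1. Form $v$ by (3), using $\hat q^{m,s}$, $\beta_m$ and the current $(p,x)$.
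> 2. **Double.** If some $\lambda'\ge0$ satisfies $2p+\|\lambda'\|_1\le1$ and $2p\,v+\sum_j\lambda'_jv^j\le\varepsilon_m$ on $\mathcal Y$, set $(p,\lambda)\leftarrow(2p,\lambda')$ and go to the next $s$.
> 3. **Cut.** Otherwise, append $(x,v)$ to the list.
> 4. If some probability vector $\lambda'$ satisfies $\sum_j\lambda'_jv^j\le\varepsilon_m$ on $\mathcal Y$, set $(p,\lambda)\leftarrow(0,\lambda')$ and declare the state finished. If none does, call `NewQuery`.
>
> **Procedure** `NewQuery`
>
> Let $\bar y$ be a center of $Y=\{y\in\mathcal Y: v^j(y)\ge0\text{ for all }j\}$. Let $x_i$ be the stationary distribution of $\bar y_i$. Set $p\leftarrow2^{-m}$ and $\lambda\leftarrow0$.

We will show that `Replay`$(c,m,K_m)$ is always finished. Its mixture $\bar\pi_m(c)=\sum_j\lambda_jx^j$ is the *output* of epoch $m$. Let $\bar\pi_0$ be the uniform policy.

> **Algorithm 1:** `CCP`
>
> For each epoch $m=1,2,\dots$ and each stage $k=1,\dots,K_m$:
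>
> 1. In each of the next $L_m$ rounds, observe $c$, run `Replay`$(c,m,k-1)$, and sample from the mixture
> $$\pi(c)=p\,x+\sum_j\lambda_jx^j+(1-p-\|\lambda\|_1)\,\bar\pi_{m-1}(c).$$
> Mark the round if the first component was selected.
> 2. Compute $\hat q^{m,k}$ from the marked rounds of this stage.

**Theorem 3.1 (Regret bound).** Run `CCP` with $\delta\in(0,1)$ and an estimator of rate $\mathcal E$. Let $\iota_t=\log_4(16t)$ and $\mathcal E_t=\mathcal E\big(\delta/(56d\iota_t^4)\big)$. With probability at least $1-\delta/2$, simultaneously for all $t\ge1$,

$$\mathrm{Gap}(\pi_t)\le733\,\iota_t^2\sqrt{nAd^3\,\mathcal E_t/t}.$$

Moreover, for every $T$, with probability at least $1-\delta$,

$$\mathcal R_T\le1466\,\iota_T^2\sqrt{nAd^3\,\mathcal E_T\,T}+n\sqrt{T\ln(2/\delta)}.$$

Substituting Lemma 2.4 gives the following bounds.

**Corollary 3.2.** Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,

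$$\mathcal R_T=\widetilde O\big(n^{2.5}A^{3.5}\sqrt{T\log(|\mathcal F|/\delta)}\big)\ \text{ for CE},\qquad \mathcal R_T=\widetilde O\big(n^{2.5}A^{2}\sqrt{T\log(|\mathcal F|/\delta)}\big)\ \text{ for CCE}.$$

In an arbitrary game without contexts, $\mathcal R_T=\widetilde O(n^{2.5}A^4\sqrt T)$ for CE.

**Discussion.** For $n=1$, $\mathcal R_T$ is contextual bandit regret, whose worst-case value is $\Omega(\sqrt{AT\log|\mathcal F|/\log A})$ (Agarwal et al., 2012). So the dependence on $T$ and $\log|\mathcal F|$ is optimal up to logarithmic factors.

In $T$ rounds there are $O(d\iota_T^3)$ stages, each with one policy update and $n$ oracle calls. A round replays only the current and previous epochs. It solves $O(d\iota_T^2)$ linear programs and center problems of size $\mathrm{poly}(n,A,\log T)$. A constraint "on $\mathcal Y$" needs just one auxiliary variable per simplex, so joint actions are never enumerated.

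Correlated play is essential for a guarantee of this kind. A product distribution with small gap is an approximate Nash equilibrium, and finding one requires $2^{\Omega(n)}$ payoff queries (Rubinstein, 2016).

## 4 Regret Analysis

The policy $\pi_t$ is fixed before $c_t$ is drawn, and gaps lie in $[0,n]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\mathcal R_T\le\sum_{t=1}^T\mathrm{Gap}(\pi_t)+n\sqrt{T\ln(2/\delta)}. \tag{4}$$

It remains to bound the gap of each policy. Fix a context $c$ and a stage of epoch $m$, with policy $\pi$. Write $x^0=x$ and $\lambda_0=p$. Let $v^0$ be the function that passed the latest doubling test for the current query, or the constant $n$ if there is none. For every $y\in\mathcal Y$,

$$G_c(\pi(c),y)=\underbrace{\sum_{j\ge0}\lambda_jv^j(y)}_{\text{(I)}}+\underbrace{\sum_{j\ge0}\lambda_j\big(G_c(x^j,y)-v^j(y)\big)}_{\text{(II)}}+\underbrace{\Big(1-\sum_{j\ge0}\lambda_j\Big)G_c(\bar\pi_{m-1}(c),y)}_{\text{(III)}}.$$

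Term (I) is the estimated gain, term (II) is the estimation error, and term (III) comes from the previous epoch.

Term (I) is at most $\varepsilon_m$. For a new query it equals $2^{-m}n=\varepsilon_m$. In the other states, the bound is the test passed in step 2 or step 4.

For term (II), let $e_{m,k}(c)$ be the error (2) of stage $k$ in epoch $m$, and define

$$\zeta_m(c)=\frac1{4\beta_m}\sum_{k=1}^{K_m}e_{m,k}(c).$$

**Lemma 4.1 (Term (II) bound).** Every pair $(x,v)$ formed in step 1 of `Replay` at context $c$ in epoch $m$ satisfies $G_c(x,\cdot)\le v+\zeta_m(c)$ on $\mathcal Y$. Hence $\text{(II)}\le\zeta_m(c)$. With probability at least $1-\delta/2$, we have $\mathbb E_c\,\zeta_m(c)\le\varepsilon_m$ for all $m$.

*Proof.* Suppose $v$ is formed from $\hat q=\hat q^{m,k}$. The pair $(p,x)$ used in (3) is then the design of stage $k$ at $c$. Put $z_i=x_iy_i$ and $\xi_i=q_i(c,\cdot)-\hat q_i(c,\cdot)$. By AM–GM,

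$$\sum_i\langle z_i-x_i,\xi_i\rangle\le\frac{\beta_m}{p}\sum_{i,b}\frac{(z_i(b)-x_i(b))^2}{x_i(b)}+\frac{p}{4\beta_m}\sum_{i,b}x_i(b)\xi_i(b)^2 .$$

The last term equals $e_{m,k}(c)/(4\beta_m)\le\zeta_m(c)$. Since $z_i$ and $x_i$ are distributions,

$$\sum_b\frac{(z_i(b)-x_i(b))^2}{x_i(b)}=\sum_b\frac{z_i(b)^2}{x_i(b)}-1\le\sum_b\frac{z_i(b)}{x_i(b)}.$$

Together with (1) and (3), this proves the first claim. The same inequality is trivial for $v^0\equiv n$. The weights $\lambda_j$ sum to at most one, so $\text{(II)}\le\zeta_m(c)$.

Conditionally on the history before a stage, its design is fixed. Definition 2.3 therefore gives

$$\mathbb E_c\,e_{m,k}(c)\le\mathcal E(\delta_m)/L_m\le4\beta_m\varepsilon_m/K_m$$

except with probability $\delta_m$. Since $\sum_mK_m\delta_m=\delta/2$, a union bound finishes the proof. ∎

To bound term (III), we must show that every epoch finishes. The next lemma says that a query can be played often if its function is small on the deviations that survive the earlier cuts. Its values on the other deviations do not matter.

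**Lemma 4.2 (Offsetting a query).** Let $\varepsilon>0$, and let $v,v^1,\dots,v^J$ be affine functions on $\mathcal Y$. Suppose some $y^\circ\in\mathcal Y$ has $v^j(y^\circ)\ge\varepsilon$ for all $j$. Put

$$Y=\{y\in\mathcal Y:v^j(y)\ge0\text{ for all }j\},\qquad w=\max_Y|v|.$$

For every $0\le\rho\le\varepsilon/(\varepsilon+2w)$, there is $\lambda\ge0$ with

$$\rho+\|\lambda\|_1\le1\qquad\text{and}\qquad\rho\,v+\sum_j\lambda_jv^j\le\varepsilon\ \text{ on }\mathcal Y.$$

*Proof.* The linear program $\max_Yv$ is feasible and has value at most $w$. By duality, there is $\kappa\ge0$ with $v+\sum_j\kappa_jv^j\le w$ on all of $\mathcal Y$. Evaluating at $y^\circ\in Y$ gives $-w+\varepsilon\|\kappa\|_1\le w$. Take $\lambda=\rho\kappa$. Then $\rho+\|\lambda\|_1\le\rho(1+2w/\varepsilon)\le1$, and the combination is at most $\rho w\le\varepsilon$. ∎

**Lemma 4.3 (Termination).** For every context and every sequence of $[0,1]$-valued estimates, each call to `NewQuery` is well defined and returns strictly positive vectors $x_i$. Moreover, `Replay`$(c,m,K_m)$ is finished.

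*Proof sketch.* A query is doubled at most $m$ times. When doubling fails, either the state finishes or Lemma 4.2 shows that $w>\varepsilon_m/(6p)$. At the center only the bonus contributes to $v$, so $v(\bar y)=\varepsilon_m/(54dp)<w/(9d)$. The cut therefore passes close to the center and shrinks $\Phi(Y)$ by a constant factor. This can happen only $O(dm)$ times. The full proof is in Appendix A.

**Lemma 4.4 (Term (III) bound).** Set $\varepsilon_0=n$ and $\zeta_0=0$. For all $m\ge0$ and all $c$,

$$\mathrm{gap}(c,\bar\pi_m(c))\le\varepsilon_m+\zeta_m(c).$$

Hence, in epoch $m\ge1$, $\text{(III)}\le\varepsilon_{m-1}+\zeta_{m-1}(c)$.

*Proof.* The case $m=0$ is trivial. For $m\ge1$, Lemma 4.3 shows that the weights of $\bar\pi_m(c)$ pass the test in step 4. Apply Lemma 4.1 to each cut and average with these weights. The bound on (III) follows because its coefficient lies in $[0,1]$. ∎

*Proof of Theorem 3.1.* Work on the event of Lemma 4.1, and let round $t$ belong to epoch $m$. Add the three bounds, maximize over $y$, and average over $c$. This gives

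$$\mathrm{Gap}(\pi_t)\le2\varepsilon_m+2\varepsilon_{m-1}=6\varepsilon_m .$$

We now express $\varepsilon_m$ in terms of $t$. Let $W_m=nAdK_m\mathcal E(\delta_m)/\varepsilon_m^2$. Since $d\ge n$, we have $W_m\ge4^m$. Thus $L_m=\lceil13.5\,W_m\rceil$ lies between $4^m$ and $14W_m$.

The lower bound gives $t\ge4^{m-1}$. Hence $m+1\le\iota_t$ and $\mathcal E(\delta_m)\le\mathcal E_t$. For $j\le m$ we have $K_jW_j\le4^{j-m}K_mW_m$, so the upper bound gives

$$t\le\sum_{j\le m}K_jL_j\le19K_mW_m.$$

Rearranging,

$$6\varepsilon_m\le6K_m\sqrt{19\,nAd\,\mathcal E_t/t}\le733\,\iota_t^2\sqrt{nAd^3\mathcal E_t/t}.$$

The regret bound follows from (4) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

## 5 Conclusions and Discussion

A mediator can learn a many-player contextual game while keeping every round within $\widetilde O(t^{-1/2})$ of equilibrium, at a cost polynomial in the number of players. The analysis uses regression only through the inequality $\mathbb E_c\,e_{m,k}(c)\le4\beta_m\varepsilon_m/K_m$. Infinite classes, or separate classes for the marginal payoffs, can therefore be used by choosing $L_m$ large enough to meet it.

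We do not claim that the exponents of $n$ and $A$ are optimal, and determining them remains open. A second question is whether the per-round guarantee extends to Markov games, where exploration at a later step changes the incentives at earlier steps.

## Appendix A. Proofs: Regret Analysis

*Proof of Lemma 4.3.* Write $\varepsilon=\varepsilon_m$. Call a list of cuts *open* if it is empty or fails the test in step 4. By the minimax theorem, a list is open exactly when some $y^\circ\in\mathcal Y$ has $v^j(y^\circ)>\varepsilon$ for all $j$.

**Step 1: an open list leaves a large polytope.** Each $v^j$ is at least $-n$ on $\mathcal Y$, because the estimates lie in $[0,1]$ and the bonus is nonnegative. Let $\theta=\varepsilon/(n+\varepsilon)\ge2^{-(m+1)}$. On $(1-\theta)y^\circ+\theta\mathcal Y$, every $v^j$ is at least $(1-\theta)\varepsilon-\theta n=0$. This scaled copy of $\mathcal Y$ lies in $Y$, so

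$$\Phi(Y)\ge2^{-d(m+1)}\Phi(\mathcal Y)>0. \tag{5}$$

`NewQuery` is called only on open lists. By induction over these calls, a center $\bar y$ exists and lies in the relative interior of $\mathcal Y$. Each $\bar y_i$ is then a positive matrix, so its stationary distribution is unique and positive, and (3) is well defined.

**Step 2: each query lasts at most $m+1$ stages.** Its probability starts at $2^{-m}$ and doubles in every stage that does not append it. The probability never exceeds one.

**Step 3: a cut that leaves the list open shrinks $\Phi$.** Suppose $(x,v)$ is appended at probability $p$ and the new list is open. Let $Y$ be the polytope before the cut, let $\bar y$ be the center that produced $x$, and let $w=\max_Y|v|$.

A point witnessing that the new list is open lies in $Y$ and has $v>\varepsilon$. Hence $w>\varepsilon$. The doubling test failed, so Lemma 4.2 gives

$$2p>\frac{\varepsilon}{\varepsilon+2w}>\frac{\varepsilon}{3w}.$$

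Since $x_i\bar y_i=x_i$, equation (3) yields

$$0<v(\bar y)=\frac{\beta_m\,nA}{p}=\frac{\varepsilon}{54dp}<\frac{w}{9d}.$$

Choose affine coordinates in which the largest ellipsoid in $Y$ is the unit ball of $\mathbb R^d$. Volume ratios are unaffected. By Theorem B.1, $\|y\|\le d$ on $Y$. By Lemma B.2(a) and the definition of a center,

$$\frac{\|\bar y\|^2}{2(1+\|\bar y\|)}\le\frac1{144},\qquad\text{so}\qquad\|\bar y\|\le\frac18.$$

Write $v(y)=v(\bar y)+\langle g,y-\bar y\rangle$. Then

$$9d\,v(\bar y)<w\le v(\bar y)+\big(d+\tfrac18\big)\|g\|.$$

As $d\ge2$, we have $9d-1\ge8(d+\frac18)$. Therefore $v(\bar y)<\|g\|/8$, and in particular $g\ne0$. Every $y$ with $v(y)\ge0$ now satisfies

$$\langle g,y\rangle\ge\langle g,\bar y\rangle-v(\bar y)\ge-\|g\|/4.$$

Lemma B.2(b) gives $\Phi(Y\cap\{v\ge0\})\le e^{-1/40}\Phi(Y)$.

**Step 4: counting.** If the list is open after $J$ cuts, Step 3 and (5) give

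$$J\le40\,d(m+1)\ln2<28d(m+1).$$

The state therefore finishes within $28d(m+1)$ cuts. By Step 2, these take at most $28d(m+1)^2=K_m$ stages. ∎

## Appendix B. Auxiliary Lemmas

### B.1 Inscribed Ellipsoids

Let $Y\subset\mathbb R^d$ be a convex body whose largest inscribed ellipsoid is the Euclidean unit ball $\mathbb B$.

**Theorem B.1 (John's theorem; see Ball, 1997, Lecture 3).** We have $Y\subseteq d\,\mathbb B$. There are finitely many unit vectors $h_l$ and weights $\omega_l>0$ such that $\langle h_l,y\rangle\le1$ on $Y$, $\sum_l\omega_lh_l=0$, and $\sum_l\omega_lh_lh_l^\top=I$.

The next lemma is a shallow-cut form of the volume decrease of Tarasov et al. (1988).

**Lemma B.2.** Let $E=z+S\mathbb B\subseteq Y$, where $S$ is symmetric positive definite.

(a) $\ln\det S\le-\dfrac{\|z\|^2}{2(1+\|z\|)}$.

(b) If $\langle g,y\rangle\ge-1/4$ on $E$ for some unit vector $g$, then $\ln\det S\le-1/40$.

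*Proof.* Put $\tau_l=\langle h_l,z\rangle$. Theorem B.1 gives $\sum_l\omega_l=d$, $\sum_l\omega_l\tau_l=0$ and $\sum_l\omega_l\tau_l^2=\|z\|^2$. Since $z+Sh_l\in Y$, we also have $0<h_l^\top Sh_l\le1-\tau_l$.

(a) By Jensen's inequality in an eigenbasis of $S$,

$$\ln\det S=\sum_l\omega_l\,h_l^\top(\ln S)h_l\le\sum_l\omega_l\ln(h_l^\top Sh_l)\le\sum_l\omega_l\ln(1-\tau_l).$$

Now use $\ln(1+s)\le s-\frac{s^2}{2(1+|s|)}$ for $s>-1$, together with $|\tau_l|\le\|z\|$.

(b) If $\|z\|\ge1/4$, part (a) suffices. Otherwise, $\langle g,z\rangle-\|Sg\|\ge-1/4$ implies $\|Sg\|\le1/2$. So the smallest of the eigenvalues $s_1\le\dots\le s_d$ of $S$ is at most $1/2$. Moreover, $\operatorname{tr}S=\sum_l\omega_lh_l^\top Sh_l\le d$. The function $\ln s-s+1$ is nonpositive everywhere and increasing on $(0,1]$. Hence

$$\ln\det S\le\sum_k(\ln s_k-s_k+1)\le\tfrac12-\ln2<-\tfrac1{40}.\qquad∎$$

### B.2 Oracle Convergence

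*Proof of Lemma 2.4.* (i) Fix a player $i$ and $f\in\mathcal F$. Let $\Delta=f-u_i$ and

$$\mathrm{err}_i(f)=\mathbb E_c\big[p(c)\,\mathbb E_{a\sim x(c)}\Delta(c,a)^2\big].$$

In a marked round, set

$$Z=(f-r_i)^2-(u_i-r_i)^2=\Delta^2-2\Delta(r_i-u_i),$$

and in other rounds set $Z=0$. Conditionally on a marked round and on $(c,a)$, Hoeffding's lemma gives $\mathbb E\,e^{-Z}\le e^{-\Delta^2/2}\le1-\Delta^2/3$. Unconditionally, therefore, $\mathbb E\,e^{-Z}\le e^{-\mathrm{err}_i(f)/3}$.

By independence and Markov's inequality, $f$ has empirical loss at most that of $u_i$ with probability at most $e^{-L\,\mathrm{err}_i(f)/3}$. A union bound shows that, with probability at least $1-\delta$,

$$\mathrm{err}_i(\hat f_i)\le3\ln(n|\mathcal F|/\delta)/L\quad\text{for all }i.$$

Since $x(c)$ is a product distribution, Jensen's inequality gives $\mathbb E_c\,e(c)\le\sum_i\mathrm{err}_i(\hat f_i)$.

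(ii) Let $\hat q_i(b)$ be the mean of $r_i$ over the $N$ marked rounds with $a_i=b$, or $0$ if $N=0$. Put $\nu=Lp\,x_i(b)$ and $\Lambda=\ln(3nA/\delta)$. The pair $(i,b)$ contributes $(\nu/L)(\hat q_i(b)-q_i(b))^2$ to the error. If $\nu\le8\Lambda$, this is at most $8\Lambda/L$.

Otherwise, Chernoff's bound gives $N\ge\nu/2$ except with probability $e^{-\Lambda}$. Given which rounds are counted, their rewards are independent with mean $q_i(b)$. Hoeffding's inequality then gives $(\hat q_i(b)-q_i(b))^2\le\Lambda/(2N)$ except with probability $2e^{-\Lambda}$. The contribution is thus at most $\Lambda/L$. Summing and taking a union bound over the $nA$ pairs completes the proof. ∎

**Computing marginals by sampling.** The expectation in Lemma 2.4(i) has $A^{n-1}$ terms. When it has no efficient closed form, we replace it by an average over $L_m$ independent draws of $a_{-i}$.

Formally, attach to each arriving context a fresh random seed with one independent block per stage, and treat the pair as the context. The payoffs and the regressors $\hat f_i$ ignore the seed. The design of a stage depends only on the blocks of earlier stages. Conditionally on the fitted regressors, the original context and those blocks, the sampling noise in $\hat q_i(c,b)$ is centered and has variance at most $1/(4L_m)$. It adds at most $n/(4L_m)$ to $\mathbb E_c\,e(c)$, which the additive $n$ in Lemma 2.4(i) absorbs. Lemma 4.1 therefore still holds.

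The policy at an original context is the average over seeds. Since $\mathrm{gap}(c,\cdot)$ is convex, the per-round bound holds for this policy, and (4) gives the regret bound. Each round then uses $\mathrm{poly}(n,A,T,\log(|\mathcal F|/\delta))$ evaluations of the fitted functions.
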